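# Exact asymptotics for the worst-case sup-norm error of cross-validated kernel density estimators

Claude

*Autonomous unpublished manuscript*

Butucea and Neumann (2005) found kernel estimators of the marginal density of a discretely observed diffusion that are asymptotically minimax in $L_2$ and in $L_\infty$, and proposed choosing both kernel and bandwidth by cross-validation. We determine what least-squares cross-validation achieves. We consider geometrically mixing data with bounded conditional densities, a finite list of regular kernels and bandwidths in $[1/n,1]$. Errors are measured in probability.

Pinsker's $L_2$ bound is attained when the corresponding kernel is listed, but the $L_\infty$ rate is lost. If all kernels have order above $\beta/2$, the worst-case uniform error over a Hölder class of index $\beta$ on the line is $n^{-\beta/(2\beta+2)}\sqrt{\log n}$ times a constant, which we identify through a variational problem. No $L_2$-efficient choice from the same list has a smaller constant. Adding a positive definite kernel of order below $\beta/2$ makes the rate polynomially worse, and we find its exponent. For densities on a fixed interval the rate is $n^{-\beta/(2\beta+2)}$, provided that some kernel has order above $\beta+1/2$.

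*Keywords:* cross-validation; density estimation; dependent data; exact asymptotics; kernel selection; uniform norm

## 1. Introduction

Exact minimax theory singles out particular kernels. Butucea and Neumann (2005) showed that the kernels known to be optimal for independent data remain optimal for discretely observed diffusions. There is one family of kernels for $L_2$ loss on Sobolev classes and another for $L_\infty$ loss on Hölder classes. In both cases the right kernel and bandwidth depend on unknown parameters of the class. At the end of their Section 4, the authors propose cross-validation for both choices, without analysing the resulting estimator.

We ask how much of their efficiency theory survives this step. In $L_2$, cross-validation attains Pinsker's bound in probability for every smoothness index whose kernel is on the list. In $L_\infty$, the minimax rate on their Hölder class is $(\log n/n)^{\beta/(2\beta+1)}$. We show that cross-validation over any finite list of their kernels has worst-case error at least of order $n^{-\beta/(2\beta+2)}$. This is the exponent that belongs to smoothness $\beta/2$.

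Under regularity conditions on the kernels we obtain matching lower and upper bounds in probability. Let $m_-$ and $m_+$ be the smallest and largest orders of the listed kernels. The results are as follows.

| Support | Kernels | Worst-case uniform error |
|---|---|---|
| line | $m_->\beta/2$ | $(C_*+o(1))\,n^{-\beta/(2\beta+2)}\sqrt{\log n}$ |
| line | $m_-=\beta/2$ | of order $n^{-\beta/(2\beta+2)}\sqrt{\log n}$ |
| line | $m_-<\beta/2\le m_+$, and some kernel of order $m_-$ is positive definite | of order $n^{-\theta}$, where $\theta<\beta/(2\beta+2)$ |
| fixed interval | $m_+>\beta+1/2$ | of order $n^{-\beta/(2\beta+2)}$ |

The constant $C_*$ and the exponent $\theta$ are given in (3.3) and (3.4). For example, with the Gaussian or the Epanechnikov kernel and $\beta=2$, the rate on the line is $n^{-1/3}\sqrt{\log n}$ instead of $(\log n/n)^{2/5}$.

The lower bounds apply to every selector that asymptotically minimizes the mean integrated squared error, even one that knows the density. They come from three constructions.

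1. A narrow spike is oversmoothed, because it contributes little to the integrated error.
2. A long row of small bumps, each containing a bounded number of observations on average, forces a small bandwidth. The estimator then fluctuates strongly at the mode. This construction gives the exact constant.
3. An oscillation with a prescribed spectrum forces the choice of a low-order kernel, which is badly biased elsewhere. This is why freedom to choose the kernel can do harm.

The main difficulty in the upper bounds is the uniform bias. An $L_2$ oracle inequality does not control it well enough, since most of the integrated error may lie at frequencies that no reasonable bandwidth recovers. We prove instead an inequality for the low-frequency part of the bias of the selected estimator.

Section 2 reviews related work. Section 3 introduces the setting and states the lower bounds, and Section 4 states the upper bounds. All proofs are in Section 5.

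## 2. Overview of earlier work

The exact $L_2$ constant is due to Pinsker (1980). The exact $L_\infty$ constant was found by Korostelev (1993) and Donoho (1994), and for densities by Korostelev and Nussbaum (1999). Butucea and Neumann (2005) carried both constants over to dependent observations.

Least-squares cross-validation was introduced by Rudemo (1982) and Bowman (1984). Stone (1984) proved its asymptotic $L_2$ optimality, Hart and Vieu (1990) treated mixing data, and Dalelane (2005) studied the choice of the kernel and its connection with Pinsker's bound. Proposition 3.1 below is a version of these results adapted to our setting.

For the uniform norm, Nolan and Marron (1989) proved consistency of estimators with automatic bandwidths. The stochastic error is described by Giné and Guillou (2002) and, uniformly in the bandwidth, by Einmahl and Mason (2005). Selectors designed for uniform loss attain the minimax rate with independent data; see Giné and Nickl (2009). These results do not determine the worst-case error at the cross-validated choice.

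Conflicts between losses are known in other settings. Cai, Low and Zhao (2007) proved trade-offs between integrated and pointwise risks. Arbel, Gayraud and Rousseau (2013) and Knapik et al. (2016) showed that Bayesian procedures tuned globally can lose a power of $n$ for local functionals. Our first construction uses the same oversmoothing mechanism. Schmidt-Hieber (2013) pointed out that the optimal bandwidths for $L_2$ and $L_\infty$ differ by a logarithmic factor, and constructed a wavelet estimator in white noise that attains both rates.

Juditsky and Lambert-Lacroix (2004) showed that the squared $L_2$ minimax risk for Hölder densities on the line has order $n^{-\beta/(\beta+1)}$. The use of many small bumps in our second construction comes from that theory. The third construction reverses the formula of Watson and Leadbetter (1963) for the kernel that is optimal for a given density.

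To our knowledge, the matching rates for cross-validation, the exact constant and the additional loss from kernel selection are new even for independent observations.

## 3. Asymptotic lower bounds

Write $\|\cdot\|$ for the $L_2(\mathbb R)$ norm and $\varphi_g(t)=\int e^{itx}g(x)\,dx$. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta>0$, and put

$$[g]_\beta=\sup_{x\ne y}\frac{|g^{(\lfloor\beta\rfloor)}(x)-g^{(\lfloor\beta\rfloor)}(y)|}{|x-y|^{\beta-\lfloor\beta\rfloor}}.$$

We use the Hölder class of Butucea and Neumann,

$$\mathcal F=\Big\{f:\ \int f=1,\ 0\le f\le B,\ [f]_\beta\le L\Big\}.$$

Let $B_*$ be the supremum of $\|f\|_\infty$ over all densities with $[f]_\beta\le L$. It is finite (Korostelev and Nussbaum 1999). Let $\mathcal F_T$ consist of the members of $\mathcal F$ supported in $[-T,T]$. We take $T$ so large that $\mathcal F_T$ contains an infinitely differentiable density $f_0$ with $[f_0]_\beta<L$ and $\|f_0\|_\infty<B$.

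Under $P_f$, the observations $X_1,\dots,X_n$ are part of a stationary sequence with marginal density $f$.

**Assumption 3.1.** *The coefficients of absolute regularity at lag $j$ are at most $Ce^{-cj}$. For all $i<j$, the conditional density of $X_j$ given $X_i$ is at most $C$. The constants $c,C>0$ do not depend on $f$ in the class considered.*

This is the assumption under which Butucea and Neumann prove their upper bounds. It covers independent data. It also covers quantile transforms of a geometrically mixing diffusion with bounded copula density, such as Brownian motion reflected in an interval.

Let $\mathcal K$ be a finite list of kernels, and write $K_h=h^{-1}K(\cdot/h)$. We use the following conditions on each $K\in\mathcal K$.

**(K1)** $K$ is even and Hölder continuous, $\int K=1$, and $|K(x)|\le C/(1+x^2)$. The function $xK(x)$ is locally absolutely continuous, with derivative in $L_2\cap L_\infty$.

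**(K2)** There is an integer $m\ge1$, the *order* of $K$, such that

$$c\min(|t|^m,1)\le1-\varphi_K(t)\le C\min(|t|^m,1).$$

Moreover, $\|\psi-K_h*\psi\|_1=O(h^m)$ for each Schwartz function $\psi$ whose Fourier transform has compact support not containing zero.

The Pinsker kernel, defined by $\varphi_K(t)=(1-|t|^m)_+$, satisfies both conditions with order $m$. The Gaussian kernel satisfies them with order 2. So do the kernels proportional to $(1-|x|^a)_+$, $a>0$, which include the Epanechnikov kernel and the $L_\infty$-optimal kernels for smoothness at most one. The other $L_\infty$-optimal kernels are even, continuously differentiable and compactly supported (Leonov 1997), so they satisfy (K1).

### 3.1. Efficient selectors

Put

$$\mathcal C=\{K_h:K\in\mathcal K,\ h>0\},\qquad \mathcal C_n=\{K_h:K\in\mathcal K,\ 1/n\le h\le1\}.$$

For $k\in\mathcal C$, define

$$\hat f_k(x)=\frac1n\sum_{i=1}^nk(x-X_i),\qquad V(k)=\frac{\|k\|^2}{n},\qquad R_f(k)=\|f-k*f\|^2+V(k).$$

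For independent data, $R_f(k)$ is the mean integrated squared error up to $O(1/n)$. A *selector* is a random element $\hat k$ of $\mathcal C_n$, which may depend on $f$. We denote its bandwidth by $\hat h$. We call it *efficient* on a class of densities if, for every $\eta>0$,

$$\sup_fP_f\Big(R_f(\hat k)>(1+\eta)\min_{\mathcal C_n}R_f+\frac{\log^7n}{n}\Big)\to0.\tag{3.1}$$

The cross-validation selector $\hat k_{\rm cv}$ is any measurable minimizer over $\mathcal C_n$ of

$$\mathrm{CV}(k)=\|\hat f_k\|^2-\frac2{n(n-1)}\sum_{i\ne j}k(X_i-X_j).$$

We write $\hat f_{\rm cv}$ for the resulting estimator.

**Proposition 3.1.** *Suppose that Assumption 3.1 and (K1) hold. Then $\hat k_{\rm cv}$ is efficient on every uniformly bounded class of densities. Moreover, (3.1) remains true with $\|\hat f_{\rm cv}-f\|^2$ in place of $R_f(\hat k)$.*

If $K$ is the Pinsker kernel of order $m$ and $\|f^{(m)}\|^2\le Q$, then $R_f(K_h)\le Qh^{2m}+\|K\|^2/(nh)$. The minimum of the right-hand side is Pinsker's bound. Cross-validation therefore attains that bound in probability, for every $Q$ and every $m$ whose Pinsker kernel is listed.

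### 3.2. Lower bounds for the uniform error

The first theorem applies to every finite list of the kernels of Butucea and Neumann.

**Theorem 3.1.** *Suppose that Assumption 3.1 and (K1) hold.*

*(i) If $\hat k$ is efficient on $\mathcal F$, then for some $c>0$,*

$$\sup_{f\in\mathcal F}P_f\big(\|\hat f_{\hat k}-f\|_\infty\ge cn^{-\beta/(2\beta+2)}\big)\to1.$$

*(ii) If also (K2) holds and $m_+>\beta+1/2$, the same statement is true with $\mathcal F_T$ in place of $\mathcal F$. In this case there is a single $f\in\mathcal F_T$ for which the probability tends to one along a subsequence.*

The exact constant involves a variational problem. Let $\mathcal P$ be the set of non-zero integrable functions $p\ge0$ with $[p]_\beta\le1$. For $p\in\mathcal P$, put

$$J_p(k)=\frac{\|p-k*p\|^2}{\|p\|_1}+\|k\|^2,\qquad k\in\mathcal C\cup\{0\}.$$

The minimum of $J_p$ is attained, because $J_p(K_h)$ is continuous in $h$, tends to infinity as $h\to0$, and tends to $J_p(0)$ as $h\to\infty$. Define

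$$\Lambda=\sup\{\|k\|^2:\ k\text{ minimizes }J_p\text{ for some }p\in\mathcal P\},\qquad \Phi=\sup_{p\in\mathcal P}\min J_p.\tag{3.2}$$

Both numbers depend only on $\beta$ and $\mathcal K$.

**Lemma 3.1.** *If (K1) and (K2) hold and $m_+\ge\beta/2$, then $0<\beta\Phi/(\beta+1)\le\Lambda\le\Phi<\infty$.*

Set $r_n=n^{-\beta/(2\beta+2)}\sqrt{\log n}$ and

$$C_*=\Big(\frac{2\Lambda y_0}{\beta+1}\Big)^{1/2}\Big\{L\Big[1-\Big(\frac{y_0}{B_*}\Big)^{(\beta+1)/\beta}\Big]\Big\}^{1/(2\beta+2)},\qquad y_0=\min\Big\{B,\ B_*\Big(\frac\beta{\beta+1}\Big)^{\beta/(\beta+1)}\Big\}.\tag{3.3}$$

For $m_-<\beta/2$, set

$$\theta=\frac1{2\beta+2}\Big(\beta-\frac{\beta-2m_-}{2\beta-2m_-+1}\Big).\tag{3.4}$$

**Theorem 3.2.** *Suppose that Assumption 3.1, (K1) and (K2) hold, and that $\hat k$ is efficient on $\mathcal F$.*

*(i) If $m_->\beta/2$, then for every $C<C_*$,*

$$\sup_{f\in\mathcal F}P_f\big(\|\hat f_{\hat k}-f\|_\infty\ge Cr_n\big)\to1.$$

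*If $m_-=\beta/2$, this holds for some $C>0$.*

*(ii) If $m_-<\beta/2\le m_+$ and some listed kernel of order $m_-$ has a non-negative Fourier transform, then for some $c>0$,*

$$\sup_{f\in\mathcal F}P_f\big(\|\hat f_{\hat k}-f\|_\infty\ge cn^{-\theta}\big)\to1.$$

Formula (3.3) reflects a division of the probability mass. A peak of height $y$ requires mass $(y/B_*)^{(\beta+1)/\beta}$, and the rest is used to drive the bandwidth down. Unless the bound $B$ intervenes, the least favourable division gives the peak a share $\beta/(\beta+1)$.

## 4. Asymptotic upper bounds

For the upper bounds we need one more condition on each listed kernel.

**(K3)** For some $\gamma>0$, $|\varphi_K(t)|\le C|t|^{-1-\gamma}$. Moreover, $\int_0^z(2\varphi_K-\varphi_K^2)>0$ for all $0<z\le\infty$.

The Pinsker and Gaussian kernels clearly satisfy (K3). The kernels proportional to $(1-|x|^a)_+$ satisfy the decay condition with $\gamma=\min(a,1)$. They are mixtures of centred uniform densities, so by Jensen's inequality it suffices to check positivity for $\varphi(t)=\sin t/t$. For $z\le\pi$ the integrand is non-negative. For $z>\pi$ we have $\int_0^z\varphi>1$ and $\int_0^z\varphi^2\le\pi/2$.

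**Theorem 4.1.** *Suppose that Assumption 3.1 and (K1)–(K3) hold.*

*(i) If $m_->\beta/2$, then for every $C>C_*$,*

$$\sup_{f\in\mathcal F}P_f\big(\|\hat f_{\rm cv}-f\|_\infty\ge Cr_n\big)\to0.$$

*If $m_-=\beta/2$, this holds for some $C<\infty$.*

*(ii) If $m_-<\beta/2\le m_+$, then for some $C<\infty$,*

$$\sup_{f\in\mathcal F}P_f\big(\|\hat f_{\rm cv}-f\|_\infty\ge Cn^{-\theta}\big)\to0.$$

*(iii) If $m_+\ge\beta$, then for some $C<\infty$,*

$$\sup_{f\in\mathcal F_T}P_f\big(\|\hat f_{\rm cv}-f\|_\infty\ge Cn^{-\beta/(2\beta+2)}\big)\to0.$$

Suppose that these assumptions hold with $m_->\beta/2$. Theorems 3.2 and 4.1 give, for every bounded, continuous and non-decreasing loss $w\ge0$,

$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F}E_f\,w\big(r_n^{-1}\|\hat f_{\rm cv}-f\|_\infty\big)=w(C_*).$$

No efficient selector has a smaller lower limit. Thus cross-validation is asymptotically minimax among efficient selectors, including the constant.

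To see the effect of choosing the kernel, take $\beta=4$ and the Pinsker kernels of orders 3 and 4. The worst-case rate is $n^{-2/5}\sqrt{\log n}$. Adding the Pinsker kernels of orders 1 and 2 changes it to $n^{-13/35}$.

We do not have a closed form for $\Lambda$. The upper bounds do not cover unbounded losses or infinite lists, and we have not verified (K2) and (K3) for the $L_\infty$-optimal kernels of smoothness above one.

## 5. Proofs

Put

$$\ell=\lceil\log^2n\rceil,\qquad h_n=n^{-1/(\beta+1)},\qquad w_n=h_n^{1/2}.$$

Then $1/(nh_n)=h_n^\beta=w_n^{2\beta}$ and $r_n^2=h_n^\beta\log n$. Write

$$\nu_ng=\frac1n\sum_{i=1}^ng(X_i)-\int gf,\qquad Z_k=\hat f_k-k*f.$$

The abbreviation w.h.p. means with probability tending to one, uniformly over the class. The symbols $O_P$ and $o_P$ are uniform in the same sense. The deviation bounds used below, Lemmas 5.3 and 5.4, are proved independently in Section 5.4.

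We shall use three elementary facts about Hölder functions.

- Bounds on $\|g\|_\infty$ and $[g]_\beta$ bound the derivatives of $g$ up to order $\lfloor\beta\rfloor$. Let $\chi_0\in C_c^\infty$ satisfy $0\le\chi_0\le1$, and put $\chi=\chi_0((\cdot-x_0)/A)$. Leibniz' rule shows that $[g\chi]_\beta$ and $[g(1-\chi)]_\beta$ are at most $[g]_\beta+o(1)$ as $A\to\infty$, uniformly in $x_0$ and in such $g$.
- A sum of functions with disjoint supports has seminorm at most twice the largest individual seminorm.
- For finitely many compactly supported functions placed sufficiently far apart, the factor two can be omitted.

### 5.1. Proofs of the preliminary results

**Proof of Proposition 3.1.** For an even function $H\in L_2\cap L_\infty$, let

$$H^\circ(x,y)=H(x-y)-H*f(x)-H*f(y)+\int(H*f)f,$$

and let $U[H]$ be the average of $H^\circ(X_i,X_j)$ over $i\ne j$. We claim that, for fixed $H$ and $1/(2n)\le h\le1$,

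$$E\,U[H_h]^2\le\frac{C\ell^2}{n^2h}.\tag{5.1}$$

Expand the square as a sum over quadruples of indices. Suppose that one index is at distance more than $\ell$ from the other three. Replacing that observation by an independent copy changes the joint law by $O(e^{-c\ell})$ in total variation and makes the expectation zero. Such a term is therefore $O(n^2e^{-c\ell})$. There are $O(n^2\ell^2)$ other quadruples. By the Cauchy–Schwarz inequality and Assumption 3.1, each contributes at most $C\|H_h\|^2$. This proves (5.1).

For $H=K$ or $H=K*K$, the function $\tilde H=(xH)'$ lies in $L_2\cap L_\infty$, and $h\,\partial_hH_h=-\tilde H_h$. Hence

$$\sup_{s/2\le h\le s}|U[H_h]|\le|U[H_s]|+\int_{s/2}^s|U[\tilde H_h]|\,\frac{dh}h.$$

Apply (5.1) and sum over the $O(\log n)$ dyadic values of $s$. This gives

$$\sup_{1/n\le h\le1}n\sqrt h\,|U[H_h]|=O_P(\log^3n).$$

Put $G=2K-K*K$. The criterion $\mathrm{CV}(K_h)$ equals $V(K_h)$ minus the average of $(G+n^{-1}K*K)_h(X_i-X_j)$ over $i\ne j$. Hoeffding's decomposition therefore gives, for all $k=K_h\in\mathcal C_n$,

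$$\big|\mathrm{CV}(k)+\|f\|^2-R_f(k)+2\nu_n(G_h*f)\big|\le\frac{\xi_n}{n\sqrt h},\qquad\xi_n=O_P(\log^3n).\tag{5.2}$$

Now $\nu_n(G_h*f)=\nu_nf-\nu_n(f-G_h*f)$, and $\|f-G_h*f\|\le C\|f-k*f\|$. By Lemma 5.3, for each $\eta>0$ we have w.h.p.

$$\big|\mathrm{CV}(k)+\|f\|^2+2\nu_nf-R_f(k)\big|\le\eta\Big(R_f(k)+\frac{\log^7n}n\Big)\qquad\text{for all }k\in\mathcal C_n.$$

This proves efficiency. For the second assertion, apply the same bounds to

$$\|\hat f_k-f\|^2=R_f(k)-2\nu_n\big(k*(f-k*f)\big)+(1-n^{-1})U[k*k]+O(n^{-1}).\qquad\square$$

We next record two bias bounds. Let $K$ have order $m$, and let $\Delta_sq=q(\cdot+s)-q$. We have $\min(|t|^{2m},1)\le C\int_0^1|1-e^{ist}|^{2m}ds$. Plancherel's formula gives

$$\|q-K_h*q\|^2\le C\sup_{0<s\le h}\|\Delta_s^mq\|^2.$$

Since $\|\Delta_s^mq\|^2\le\|q\|_1\|\Delta_s^{2m}q\|_\infty$, it follows that

$$\|q-K_h*q\|^2\le C\|q\|_1[q]_\beta\,h^\beta\qquad\text{if }m\ge\beta/2.\tag{5.3}$$

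If $\|q\|_\infty$, $[q]_\beta$ and the diameter of the support of $q$ are bounded, we also obtain

$$\|q-K_h*q\|^2\le Ch^{2\min(\beta,m)},\qquad h\le1.\tag{5.4}$$

In particular, if $m_+\ge\beta/2$, every selector that is efficient on $\mathcal F$ satisfies

$$R_f(\hat k)\le Ch_n^\beta\quad\text{and}\quad\hat h\ge ch_n\qquad\text{w.h.p.}\tag{5.5}$$

**Proof of Lemma 3.1.** Clearly $\Phi>0$ and $\Lambda\le\Phi$. By (5.3), $\Phi<\infty$.

Let $q\ge0$ satisfy $[q]_\beta\le L'$ and $\|q\|_1=M>0$, and let $z>0$. Put $b=(zL'M)^{-1/(\beta+1)}$ and write $q=L'b^\beta p(\cdot/b)$, so that $p\in\mathcal P$. A change of variables gives

$$\|q-\kappa_b*q\|^2+\frac{\|\kappa_b\|^2}z=\frac{J_p(\kappa)}{zb},\qquad\kappa\in\mathcal C\cup\{0\}.$$

Thus the minimum of the left-hand side is at most $\Phi/(zb)$, and every minimizer $k=\kappa_b$ satisfies

$$\|k\|^2\le\Lambda(zL'M)^{1/(\beta+1)}.\tag{5.6}$$

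Apply this with $q\in\mathcal P$, $L'=1$ and $z=1/(t\|q\|_1)$, where $0<t<1$. Evaluating $J_q$ at the minimizer and taking the supremum over $q$ gives

$$\Phi\le\Phi t^{\beta/(\beta+1)}+(1-t)\Lambda t^{-1/(\beta+1)}.$$

Rearrange, divide by $1-t$ and let $t\uparrow1$. $\square$

### 5.2. Proofs of the lower bounds

Throughout this subsection, $\pi_0\in C_c^\infty$ is a density equal to one on $[0,1/2]$.

**Proof of Theorem 3.1.** We begin with (ii). Choose $g\in C_c^\infty$ with $\|g\|=1$ and $\int x^jg(x)\,dx=0$ for all integers $0\le j\le\beta+1$. Choose $x_0$ with $f_0(x_0)>0$. For a small fixed $\varepsilon>0$, put

$$e=\varepsilon w_n^\beta\,g\big((\cdot-x_0)/w_n\big),\qquad f=f_0+e.$$

Then $f\in\mathcal F_T$ for large $n$, and $\|e\|^2=\varepsilon^2/(nw_n)$.

A kernel of order $m_+$ at bandwidth $w_n/\varepsilon^2$ has risk at most $C\varepsilon^2/(nw_n)+O(w_n^{2m_+})$. The last term is $o(1/(nw_n))$, since $2m_+>2\beta+1$. Efficiency implies $\hat h\ge cw_n/\varepsilon^2$ w.h.p., with $c$ independent of $\varepsilon$ and $f_0$.

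Let $\tilde g=w_n^{-1}g((\cdot-x_0)/w_n)$. On this event,

$$\langle e,\tilde g\rangle=\varepsilon w_n^\beta,\qquad|\langle\hat k*e,\tilde g\rangle|\le\|\hat k\|_\infty\|e\|_1\|g\|_1\le C\varepsilon^3w_n^\beta.$$

Each derivative of $f_0-k*f_0$ is bounded uniformly in $k$. The vanishing moments of $g$ therefore give $\langle f_0-\hat k*f_0,\tilde g\rangle=O(w_n^{\beta+1})$. For small $\varepsilon$ it follows that

$$\|f-\hat k*f\|_\infty\ge\frac{\varepsilon w_n^\beta}{2\|g\|_1}.$$

By Lemma 5.4(a), $\|Z_{\hat k}\|_\infty\le C\ell(nw_n)^{-1/2}=o(w_n^\beta)$ w.h.p. This proves the bound on $\mathcal F_T$.

For a single density, take $f=f_0+\sum_ie_i$. Here $e_i$ is the spike for sample size $n_i$, and the spikes have disjoint supports in an interval on which $f_0$ is bounded away from zero. Choose $n_i$ inductively so large that the remainder terms above are negligible for the smooth density $f_0+\sum_{j<i}e_j$, and so that $\sum_{j>i}\|e_j\|_\infty\le1/n_i$. At sample size $n_i$ the later spikes change the $L_2$ and uniform norms of the bias by $O(1/n_i)$. The argument therefore applies along $(n_i)$.

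For (i), replace $f_0$ by $w_n^\beta\pi_0(w_n^\beta\,\cdot)$ and take $x_0=w_n^{-\beta}/4$. Then $f\in\mathcal F$ for small $\varepsilon$ and large $n$. Condition (K1) implies $|1-\varphi_K(t)|\le C|t|$. Hence the squared bias of the new $f_0$ at bandwidth $w_n/\varepsilon^2$ is $O(w_n^{3\beta+2})=o(1/(nw_n))$ for every listed kernel. The rest is unchanged. $\square$

**Proof of Theorem 3.2(i).** Suppose first that $m_->\beta/2$. Fix a small $\eta>0$, and put

$$M=1-(y_0/B_*)^{(\beta+1)/\beta},\qquad L'=(1-\eta)L,\qquad b=\Big(\frac{1+\eta}{nL'M}\Big)^{1/(\beta+1)}.$$

Choose $p\in\mathcal P$ and a minimizer $\kappa^0$ of $J_p$ with $\|\kappa^0\|^2>\Lambda-\eta$. Multiplying $p$ by a wide cut-off gives a compactly supported $p_1\ge0$ with

$$L'[p_1]_\beta<L,\qquad\sup_\kappa|J_{p_1}(\kappa)-J_p(\kappa)|\le\eta^2.$$

We build $f$ from three kinds of pieces.

- *A peak.* Take $q_0\in C_c^\infty$ with $q_0\ge0$, $[q_0]_\beta<L$, $\|q_0\|_1\le1-M$ and $y_0-\eta<\|q_0\|_\infty\le y_0$. To obtain it, take a density $f_*$ with $[f_*]_\beta\le L$ that nearly attains $B_*$, and form $a^\beta f_*(\cdot/a)$ with $a=(y_0/B_*)^{1/\beta}$. Then mollify, cut off, and multiply by a constant slightly below one.
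- *Small bumps.* Take as many copies of $L'b^\beta p_1(\cdot/b)$ as have total mass at most $M$. Each has mass of order $1/n$.
- *The remaining mass.* Put it in a dilated multiple of $\pi_0$ whose $L_2$ norm, supremum and seminorm are at most $1/n$.

For each $n$, place these pieces so far apart that their sum $f$ lies in $\mathcal F$. We also require that all cross terms in $\|f-k*f\|^2$ add up to at most $1/n$, and that the other pieces contribute at most $1/n$ to $k*f$ on the support of the peak. This can be done uniformly in $k\in\mathcal C_n$, since $|k(x)|\le C/x^2$ for these $k$.

Uniformly over $\kappa_b\in\mathcal C_n$, we now have

$$nb\,R_f(\kappa_b)=(1+\eta)J_{p_1}(\kappa)-\eta\|\kappa\|^2+nb\,\|q_0-\kappa_b*q_0\|^2+o(1).\tag{5.7}$$

At $\kappa=\kappa^0$, the term involving $q_0$ is at most $Cb^{2m_--\beta}\|q_0^{(m_-)}\|^2$, and hence at most $\eta^2$ for large $n$.

Write $\hat k=\hat\kappa_b$. We have $J_{p_1}(\hat\kappa)\ge J_{p_1}(\kappa^0)-2\eta^2$. Efficiency and (5.7) therefore yield

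$$\eta\big(\|\kappa^0\|^2-\|\hat\kappa\|^2\big)\le5\eta^2+o_P(1).$$

Consequently, w.h.p.,

$$V(\hat k)\ge(\Lambda-7\eta)\Big(\frac{L'M}{1+\eta}\Big)^{1/(\beta+1)}h_n^\beta.\tag{5.8}$$

Together with (5.5), this shows that $\hat h$ has order $h_n$. On the support of the peak, the bias is then at most

$$C\hat h^{m_-}\int|t|^{m_-}|\varphi_{q_0}(t)|\,dt+\frac1n=o(r_n).$$

Apply Lemma 5.4(c) on an interval where $q_0\ge y_0-\eta$, and insert (5.8). The resulting constant tends to $C_*$ as $\eta\downarrow0$.

If $m_-=\beta/2$, keep $\eta$ fixed and small. Take for $q_0$ a fixed non-zero bump so flat that the term involving $q_0$ in (5.7) is again at most $\eta^2$ at $\kappa^0$. Then (5.8) and the bias bound still hold, and Lemma 5.4(c) gives a positive multiple of $r_n$. $\square$

**Proof of Theorem 3.2(ii).** Write $m=m_-$. Let $K^0$ be a listed kernel of order $m$ with $\lambda_0=\varphi_{K^0}\ge0$. Let $\mathcal C'$ consist of all dilations of the listed kernels of order greater than $m$.

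*Step 1: a function that favours low order.* We construct $q\in C_c^\infty$ with $\int q=0$ and $\delta>0$ such that $\Psi(\kappa)=\|q-\kappa*q\|^2+\|\kappa\|^2$ satisfies

$$\Psi(\kappa)\ge\Psi(K^0)+4\delta\qquad\text{for all }\kappa\in\mathcal C'.\tag{5.9}$$

For a listed $K$ of order greater than $m$, the function $s\mapsto\|K_s-K^0\|$ is continuous and positive. Its limits at zero and infinity are $\infty$ and $\|K^0\|$. Hence $\inf_{\mathcal C'}\|\kappa-K^0\|>0$.

Let $E=\{t:1/A_0\le|t|\le A_0\}$ and $S=\lambda_0/(1-\lambda_0)$. First define $q$ by $\varphi_q=S^{1/2}1_E$. We have

$$(1-\lambda)^2S+\lambda^2=(1+S)(\lambda-\lambda_0)^2+\lambda_0,\qquad\lambda^2\ge\tfrac12(\lambda-\lambda_0)^2-\lambda_0^2.$$

Using the identity on $E$ and the inequality off $E$, we obtain

$$\Psi(\kappa)-\Psi(K^0)\ge\frac12\|\kappa-K^0\|^2-\frac1\pi\int_{E^c}\lambda_0^2.$$

For large $A_0$, this is bounded away from zero on $\mathcal C'$. The functions in $C_c^\infty$ with integral zero are dense in $L_2$, and $\Psi$ depends continuously on $q\in L_2$, uniformly in $\kappa$. This proves (5.9).

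*Step 2: repetition.* Put $Q_N=\sum_{j=1}^Nq(\cdot-jD)$. Then

$$\frac1N\|Q_N-\kappa*Q_N\|^2=\frac1{2\pi}\int(1-\varphi_\kappa(t))^2|\varphi_q(t)|^2F_N(Dt)\,dt,$$

where the Fejér kernel $F_N\ge0$ has mean one over each period. The functions $(1-\varphi_\kappa)^2|\varphi_q|^2$, $\kappa\in\mathcal C$, are bounded by $C/(1+t^2)$. They are equicontinuous, because $\varphi_q(0)=0$ and $x\mapsto\varphi_K(e^x)$ is uniformly continuous. We can therefore fix $D$ so large that $q$ is supported in $(-D/2,D/2)$ and

$$\Big|\frac1N\|Q_N-\kappa*Q_N\|^2-\|q-\kappa*q\|^2\Big|\le\delta\qquad\text{for all }N\text{ and }\kappa.$$

*Step 3: the density.* For a large constant $A$, put

$$b=Ah_n,\qquad a=\frac{4D\|q\|_\infty}{nb},\qquad\tau=2a\|q\|_\infty,\qquad v_n=h_n^{(\beta-2m)/(2\beta-2m+1)}.$$

Let $N$ be the largest integer with $(N+1)Db\le1/(2\tau)$. Then $Na^2b=(1+o(1))/(nb)$. Choose a non-zero $g\in C_c^\infty$ with $g\ge0$ and $\varphi_g\ge0$, and put $e=\varepsilon v_n^\beta g((\cdot-x_n)/v_n)$. Define

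$$f=(1-\|e\|_1)\,\tau\pi_0(\tau\,\cdot)+aQ_N(\cdot/b)+e.$$

For large $n$, the first term dominates the absolute value of the second, so $f$ is a density. The three seminorms are $o(1)$, $O(A^{-\beta-1})$ and $O(\varepsilon)$. Thus $f\in\mathcal F$ if $A$ is large and $\varepsilon$ is small. Take $x_n$ so remote that the cross terms involving $e$ in the squared bias, and the contribution of the other terms to $k*f(x_n)$, are at most $1/n$ for all $k\in\mathcal C_n$.

The first term of $f$ has squared bias $O(\tau^3)=o(h_n^\beta)$, uniformly on $\mathcal C_n$. Since $v_n^{2\beta-2m+1}=h_n^{\beta-2m}$, we also have

$$nb\,\|e-K^0_b*e\|^2\le C\varepsilon^2A^{2m+1}\le\delta$$

for small $\varepsilon$. Hence

$$nb\,R_f(K^0_b)\le\Psi(K^0)+2\delta+o(1),\qquad nb\,R_f(\kappa_b)\ge\Psi(\kappa)-\delta-o(1),$$

the second inequality holding uniformly over $\kappa_b\in\mathcal C_n$. By (5.9) and efficiency, the selected kernel has order $m$ w.h.p.

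By (5.5), also $\hat h\ge ch_n$ w.h.p. Since $h_n\le v_n$, condition (K2) gives

$$(e-\hat k*e)(x_n)=\frac{\varepsilon v_n^\beta}{2\pi}\int\big(1-\varphi_{\hat k}(t/v_n)\big)\varphi_g(t)\,dt\ge c\,h_n^mv_n^{\beta-m}=c\,n^{-\theta}.$$

By Lemma 5.4(a), the stochastic error is $O_P(\ell w_n^\beta)=o_P(n^{-\theta})$. $\square$

### 5.3. Proofs of the upper bounds

If $\varphi_K$ oscillates, decreasing the bandwidth can increase the bias at some frequencies. The next lemma shows that a suitable average over smaller bandwidths never does so.

**Lemma 5.1.** *Let $K$ satisfy (K1)–(K3). There are probability measures $\mu_u$ on $(0,u]$, $u>0$, all dilations of one measure, with $\int s^{-1}\mu_u(ds)\le C/u$ and the following property. For all $h\ge u$ and all $t$,*

$$D_{h,u}(t):=(1-\varphi_K(ht))^2-\int(1-\varphi_K(st))^2\mu_u(ds)\ \ge\ \tfrac12(1-\varphi_K(ht))^2\,1\{|t|\le2/u\}.$$

**Proof.** Recall that $\varphi_G=2\varphi_K-\varphi_K^2$. Choose $z_0>0$ with $\varphi_G\ge1/2$ on $[0,z_0]$. By (K3), $\int_0^z\varphi_G$ is bounded away from zero for $z\ge z_0$. Also $\int_0^\infty|\varphi_G(t)|\,|t^{a-1}-1|\,dt\to0$ as $a\downarrow1$. We can therefore fix $a\in(1,1+\gamma)$ such that

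$$\Gamma(z):=az^{-a}\int_0^z\varphi_G(t)t^{a-1}dt\ge c\min(1,z^{-a})\qquad\text{for all }z>0.$$

Let $\mu_u$ have density proportional to $s^{a-1}$ on $(0,u/A)$, where $A\ge4$ is large. The bound on $\int s^{-1}\mu_u(ds)$ follows from $a>1$.

If $u|t|\le\sqrt A$, then (K2) gives

$$\int(1-\varphi_K(st))^2\mu_u(ds)\le C(u|t|/A)^{2m}\le CA^{-m}\min(1,|ht|^{2m}).$$

For large $A$ this is at most $\frac12(1-\varphi_K(ht))^2$. If $u|t|>\sqrt A$, then for large $A$,

$$D_{h,u}(t)=\Gamma(u|t|/A)-\varphi_G(ht)\ge c(u|t|)^{-a}-C(u|t|)^{-1-\gamma}\ge0.\qquad\square$$

**Lemma 5.2.** *Suppose that Assumption 3.1 and (K1)–(K3) hold, and fix $0<\rho\le\beta/2$. The following holds w.h.p. on $\mathcal F$. If the kernel chosen by cross-validation has order at least $\rho$, then*

$$\|f-\hat k_{\rm cv}*f\|_\infty\le C(nuv)^{-1/2},\qquad u=\min(\hat h,w_n),\quad v=(nu^{2\rho+1})^{-1/(2\beta-2\rho+1)}.$$

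*For $\rho=\beta/2$, the bound equals $Cw_n^\beta$.*

**Proof.** Write $k=K_h$ for $\hat k_{\rm cv}$. Put

$$d=\frac1{2\pi}\int D_{h,u}\,|\varphi_f|^2,\qquad g_k=\Big(\int G_s\,\mu_u(ds)-G_h\Big)*f.$$

The Fourier transform of $g_k$ is $D_{h,u}\varphi_f$. Since $0\le D_{h,u}\le C$, we have $\|g_k\|^2\le Cd$.

Average the inequality $\mathrm{CV}(K_h)\le\mathrm{CV}(K_{\max(s,1/n)})$ with respect to $\mu_u$, and use (5.2). By Markov's inequality, $\mu_u((0,1/n))\le C/(nu)$. Replacing $\max(s,1/n)$ by $s$ in the bias and linear terms, which are bounded, therefore costs $O(1/(nu))$. We obtain

$$d\le\frac C{nu}+\frac{C\xi_n}{n\sqrt u}+2|\nu_ng_k|.$$

Lemma 5.3, applied to the whole family $(g_k)_{k\in\mathcal C_n}$, gives $|\nu_ng_k|\le d/4+C\ell^2/n$ w.h.p. As $u\le w_n$, it follows that $d\le C/(nu)$ w.h.p. By Lemma 5.1,

$$\int_{|t|\le2/u}(1-\varphi_k)^2|\varphi_f|^2\le\frac C{nu}.\tag{5.10}$$

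Let $\vartheta$ be a Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. We have $v\ge w_n\ge u$. Fourier inversion, the Cauchy–Schwarz inequality and (5.10) give

$$\|\vartheta_v*(f-k*f)\|_\infty\le C(nuv)^{-1/2}.$$

For the high frequencies, put $s_j=2^{-j}v$ and write

$$f-\vartheta_v*f=\sum_{j\ge0}f_j,\qquad f_j=(\vartheta_{s_{j+1}}-\vartheta_{s_j})*f.$$

All moments of $\vartheta_{1/2}-\vartheta$ vanish, so $\|f_j\|_\infty\le Cs_j^\beta$. Choose $\psi$ as in (K2) with $\varphi_\psi=1$ on $\{1\le|t|\le4\}$. Then $f_j=\psi_{s_j}*f_j$, and (K2) yields

$$\|f_j-k*f_j\|_\infty\le C\min\{1,(h/s_j)^\rho\}\,s_j^\beta.$$

If $h\ge w_n$, then $u=v=w_n$, and the sum over $j$ is at most $Cw_n^\beta=C(nuv)^{-1/2}$. If $h<w_n$, the sum is at most $Cu^\rho v^{\beta-\rho}$, which equals $C(nuv)^{-1/2}$ by the definition of $v$. Finally, $uv=h_n$ when $\rho=\beta/2$. $\square$

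**Proof of Theorem 4.1.** *Part (ii).* Apply Lemma 5.2 with $\rho=m_-$. The product $uv$ increases with $u$, and $u\ge ch_n$ w.h.p. by (5.5). Hence the bias is at most $Cn^{-\theta}$. The stochastic error is of smaller order by Lemma 5.4(a).

*Part (iii).* By (5.4) and efficiency, $R_f(\hat k_{\rm cv})\le Cn^{-2\beta/(2\beta+1)}$ w.h.p. on $\mathcal F_T$. Lemma 5.4(a) shows that the stochastic error is $o_P(w_n^\beta)$.

For $f\in\mathcal F_T$ we have $|\varphi_f(t)|\ge1/2$ when $|t|\le1/T$. A kernel of order $m$ therefore satisfies, for $h\le1$,

$$R_f(K_h)\ge ch^{2m}+\frac c{nh}\ge cn^{-2m/(2m+1)}.$$

Thus the selected kernel has order at least $\beta$ w.h.p. Lemma 5.2 with $\rho=\beta/2$ completes this part.

*Part (i).* By Lemma 5.2, the bias is at most $Cw_n^\beta=o(r_n)$ w.h.p. By (5.5) and Lemma 5.4(b), the stochastic error is at most $Cr_n$ w.h.p. This settles the case $m_-=\beta/2$.

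Let $m_->\beta/2$. Put $y=\|f\|_\infty$ and $M(y)=1-(y/B_*)^{(\beta+1)/\beta}$. We show that, for each $\varepsilon>0$,

$$V(\hat k_{\rm cv})\le\big\{\Lambda(LM(y))^{1/(\beta+1)}+\varepsilon\big\}h_n^\beta\qquad\text{w.h.p.}\tag{5.11}$$

The function $yM(y)^{1/(\beta+1)}$ has its maximum over $[0,\min(B,B_*)]$ at $y_0$. Hence (5.11) and Lemma 5.4(b) will prove the theorem.

Fix $\eta\in(0,1/2)$. Let $\chi$ be a cut-off of large fixed width, equal to one at a mode of $f$, such that $f\chi$ and $q=f(1-\chi)$ have seminorms at most $(1+\eta)L$. By scaling and the definition of $B_*$, every integrable $g\ge0$ satisfies

$$\|g\|_\infty\le B_*([g]_\beta/L)^{1/(\beta+1)}\|g\|_1^{\beta/(\beta+1)}.$$

Applied to $f\chi$, this gives $\|q\|_1\le M(y)+C\eta$.

Define $R_q$ by the same formula as $R_f$, and fix a large $A$. By (5.4) applied to $f\chi$, and because $2m_->\beta$,

$$\big|R_f(K_h)^{1/2}-R_q(K_h)^{1/2}\big|=o(h_n^{\beta/2})\qquad\text{uniformly for }h\le Ah_n.\tag{5.12}$$

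Let $k'$ minimize $R_q-\eta V$ over $\mathcal C\cup\{0\}$. By (5.3), $R_q(k')=O(h_n^\beta)$. By (5.6),

$$V(k')\le\Lambda\Big(\frac{1+\eta}{1-\eta}\,L\,(M(y)+C\eta)\Big)^{1/(\beta+1)}h_n^\beta.\tag{5.13}$$

If $q=0$, then $k'=0$ and (5.13) is trivial.

There is a $k''\in\mathcal C$ with bandwidth at most $Ah_n$ such that

$$R_q(k'')\le R_q(k')+Ch_n^\beta/A.$$

If the bandwidth of $k'$ is at most $Ah_n$, take $k''=k'$. Otherwise, Lemma 5.1 with $u=Ah_n$ gives this bound for the $\mu_u$-average of $R_q(K_s)$, and hence for some $s\le u$. The case $k'=0$ follows by letting $h\to\infty$ in that lemma. Since $V(k'')=O(h_n^\beta)$, we have $k''\in\mathcal C_n$ for large $n$.

If $\hat h>Ah_n$, then $V(\hat k_{\rm cv})\le Ch_n^\beta/A$. Otherwise, efficiency and (5.12) give

$$R_q(\hat k_{\rm cv})\le R_q(k')+(C/A+o_P(1))h_n^\beta.$$

On the other hand, the definition of $k'$ gives

$$\eta\big(V(\hat k_{\rm cv})-V(k')\big)\le R_q(\hat k_{\rm cv})-R_q(k').$$

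In both cases, therefore,

$$V(\hat k_{\rm cv})\le V(k')+\Big(\frac C{A\eta}+o_P(1)\Big)h_n^\beta.$$

Choose first $\eta$ small and then $A$ large. With (5.13), this proves (5.11). $\square$

### 5.4. Deviation bounds

We use the Bernstein-type inequality of Butucea and Neumann (2005, Lemma 5.1), adapted there from Doukhan (1994), in the following form. For each $\eta>0$ there are a constant $C$ and events $\Omega_n$, holding w.h.p., such that for all bounded $g$ and all $z>0$,

$$P_f\bigg(\Omega_n\cap\Big\{|\nu_ng|>\Big(\frac{2(1+\eta)z\sigma_g^2}n\Big)^{1/2}+\frac{Cz\|g\|_\infty\log n}n\Big\}\bigg)\le4e^{-z}.\tag{5.14}$$

Here $\sigma_g^2=\max_{j\le n}j^{-1}\operatorname{var}\sum_{i\le j}g(X_i)$. Separating the lags at $\ell$ and using Assumption 3.1 gives

$$\sigma_g^2\le\min\Big\{C\ell\int g^2f,\ \int g^2f+C\ell\|g\|_1^2\Big\}+Ce^{-c\ell}\|g\|_\infty^2.\tag{5.15}$$

**Lemma 5.3.** *Suppose that Assumption 3.1 holds on a uniformly bounded class. Let $g_k$, $k\in\mathcal C_n$, be non-random, uniformly bounded functions with $\|g_{K_h}-g_{K_s}\|_\infty\le C|\log(h/s)|^c$. Then w.h.p.*

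$$|\nu_ng_k|\le C\ell\big(n^{-1/2}\|g_k\|+n^{-1}\big)\qquad\text{for all }k\in\mathcal C_n.$$

**Proof.** The family has a $1/n$-net of polynomial size in the uniform norm. Apply (5.14) on the net, with $z=C\log n$ and the first bound in (5.15). Then pass to the whole family and use $\int g^2f\le C\|g\|^2$. $\square$

The families to which we applied this lemma satisfy its continuity condition, because (K1) implies $\|K_h-K_s\|_1\le C|\log(h/s)|^c$.

**Lemma 5.4.** *Suppose that Assumption 3.1 and (K1) hold, and fix $c_0,\eta>0$. The following statements hold w.h.p. on $\mathcal F$.*

*(a) $\|Z_k\|_\infty\le C\ell\,V(k)^{1/2}$ for all $k\in\mathcal C_n$.*

*(b) For all $k\in\mathcal C_n$ with bandwidth at least $c_0h_n$,*

$$\|Z_k\|_\infty\le\Big(\frac{2\|f\|_\infty V(k)\log n}{\beta+1}\Big)^{1/2}+\eta r_n.$$

*(c) Fix $y>0$, and suppose that $f\ge y$ on a non-random interval $I$ of fixed positive length. Then, for the same $k$,*

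$$\sup_I|Z_k|\ge\Big(\frac{2yV(k)\log n}{\beta+1}\Big)^{1/2}-\eta r_n.$$

**Proof.** *(a)* Divide the line into $n$ intervals of probability $1/n$. By (5.14) and (5.15), w.h.p. each contains at most $C\ell$ observations. On this event,

$$|Z_{K_h}(x)|\le\frac{C\ell}{nh}\qquad\text{whenever }P_f(|X_1-x|\le n)<1/n,$$

since $|K_h(t)|\le C/n^2$ for $|t|>n$. The remaining points $x$ are covered by $n$ intervals of length $4n$. By Hölder continuity, the corresponding functions $K_h(x-\cdot)$ have a $1/n$-net of polynomial size in the uniform norm. Applying (5.14) on this net proves (a).

*(b)* Consider polynomially many functions $g$ with $\|g\|_1\le C$ and $\|g\|_\infty\le C/h_n$. The second bound in (5.15) shows that w.h.p. they all satisfy

$$|\nu_ng|\le C_1\Big(\frac{\log n}n\int g^2f\Big)^{1/2}+o(r_n).\tag{5.16}$$

The class $\mathcal F$ is uniformly equicontinuous. Hence, uniformly in $x$ and in $h\ge c_0h_n$,

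$$\int K_h(x-t)^2f(t)\,dt=f(x)\|K_h\|^2+o(1/h_n).\tag{5.17}$$

Choose $\tau$ small and $A$ large. By (5.16), (5.17) and the reduction in (a), w.h.p. $|Z_{K_h}(x)|\le\eta r_n$ whenever $f(x)\le\tau$ or $h\ge Ah_n$.

By equicontinuity, $\{f>\tau\}$ is covered by a bounded number of unit intervals. On these intervals, and for $h\in[c_0h_n,Ah_n]$, take a coarse grid of mesh $\zeta h_n$ in both $x$ and $h$. It has $O(1/h_n)$ points. Moving to the nearest grid point changes $h_n^{1/2}K_h(x-\cdot)$ by an amount that tends to zero in $L_2$ as $\zeta\to0$. Apply (5.16) to the differences between the fine net and the coarse grid. For small $\zeta$, w.h.p. every such move changes $Z_{K_h}(x)$ by at most $\eta r_n/3$.

On the coarse grid, apply (5.14) with a small $\eta'$ in place of $\eta$ and with $z=(1+\eta')\log(1/h_n)$. Since $\log(1/h_n)=\log n/(\beta+1)$, (5.15) and (5.17) give (b).

*(c)* The claim is trivial for $h\ge Ah_n$ if $A$ is large. By the increment bound in (b), it suffices to treat $k=K_{sh_n}$ for fixed $K$ and $s$. Take points $x_1,\dots,x_N$ in $I$ with spacing $h_n\log n$, so that $\log N=(1+o(1))\log n/(\beta+1)$.

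Split the sample into alternating blocks of lengths $\ell^2$ and $\ell$. By the coupling lemma of Berbee (1979), the blocks of either kind can be replaced by independent blocks with the same laws, outside an event of probability $O(ne^{-c\ell})$. The short blocks contain a fraction $O(1/\ell)$ of the sample. By Bernstein's inequality they contribute $o_P(r_n)$ to $\max_j|Z_k(x_j)|$.

The contribution of the long blocks to $(\sqrt{nh_n}\,Z_k(x_j))_{j\le N}$ is a sum of independent centred vectors. Their coordinates are bounded by $\epsilon_n=C\ell^2(nh_n)^{-1/2}$. By Assumption 3.1 and (5.17), the coordinates of the sum have variances $f(x_j)\|K\|^2/s+o(1)$ and covariances $o(1)$, uniformly in the indices.

We use the following consequence of Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1). Consider a sum of at most $n$ independent centred vectors in $\mathbb R^N$ with coordinates bounded by $\epsilon_n$, and suppose that the coordinate variances of the sum lie between fixed positive constants. Then the distribution function of its largest coordinate differs from that of the Gaussian vector with the same covariance by $O((\epsilon_n^2\log^7(nN))^{1/6})$.

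This error tends to zero here. Since the correlations tend to zero, Slepian's inequality shows that the Gaussian maximum is at least $(1-o_P(1))(2y\|K\|^2s^{-1}\log N)^{1/2}$. Dividing by $\sqrt{nh_n}$ proves (c). $\square$

## References

Arbel, J., Gayraud, G. and Rousseau, J. (2013) Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.*, **40**, 549–570.

Berbee, H.C.P. (1979) *Random Walks with Stationary Increments and Renewal Theory*. Amsterdam: Mathematisch Centrum.

Bowman, A.W. (1984) An alternative method of cross-validation for the smoothing of density estimates. *Biometrika*, **71**, 353–360.

Butucea, C. and Neumann, M.H. (2005) Exact asymptotics for estimating the marginal density of discretely observed diffusion processes. *Bernoulli*, **11**, 411–444.

Cai, T.T., Low, M.G. and Zhao, L.H. (2007) Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, **13**, 1–19.

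Chernozhukov, V., Chetverikov, D. and Kato, K. (2017) Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, **45**, 2309–2352.

Dalelane, C. (2005) Exact oracle inequality for a sharp adaptive kernel density estimator. Preprint.

Donoho, D.L. (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, **99**, 145–170.

Doukhan, P. (1994) *Mixing: Properties and Examples*. New York: Springer-Verlag.

Einmahl, U. and Mason, D.M. (2005) Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.*, **33**, 1380–1403.

Giné, E. and Guillou, A. (2002) Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 907–921.

Giné, E. and Nickl, R. (2009) An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. *Probab. Theory Related Fields*, **143**, 569–596.

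Hart, J.D. and Vieu, P. (1990) Data-driven bandwidth choice for density estimation based on dependent data. *Ann. Statist.*, **18**, 873–890.

Juditsky, A. and Lambert-Lacroix, S. (2004) On minimax density estimation on $\mathbb R$. *Bernoulli*, **10**, 187–220.

Knapik, B.T., Szabó, B.T., van der Vaart, A.W. and van Zanten, J.H. (2016) Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields*, **164**, 771–813.

Korostelev, A.P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, **38**, 737–743.

Korostelev, A.P. and Nussbaum, M. (1999) The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli*, **5**, 1099–1118.

Leonov, S.L. (1997) On the solution of an optimal recovery problem and its applications in nonparametric regression. *Math. Methods Statist.*, **6**, 476–490.

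Nolan, D. and Marron, J.S. (1989) Uniform consistency of automatic and location-adaptive delta-sequence estimators. *Probab. Theory Related Fields*, **80**, 619–632.

Pinsker, M.S. (1980) Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

Rudemo, M. (1982) Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.*, **9**, 65–78.

Schmidt-Hieber, J. (2013) On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.

Stone, C.J. (1984) An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.*, **12**, 1285–1297.

Watson, G.S. and Leadbetter, M.R. (1963) On the estimation of the probability density, I. *Ann. Math. Statist.*, **34**, 480–491.
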